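# Sampling Logit Equilibria of Convex-Concave Games in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-concave distribution can be sampled in time polynomial in the dimension and in the logarithms of all other parameters, provided that its potential can be evaluated. We prove the same guarantee for the logit equilibrium of a convex-concave zero-sum game, whose potential is specified only by a fixed-point equation. The algorithm uses payoff values alone and needs neither smoothness nor strong convexity. Earlier guarantees were polynomial in the condition number and the inverse accuracy; ours is polylogarithmic in both. The main new ingredient is that every convex-concave payoff is bilinear at the scale of its own equilibrium, up to an error polynomial in the dimension. We deduce a polynomial-time sampler for maximum-entropy distributions on convex bodies, and show that the cooperative version of the problem requires exponentially many queries.

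## 1 Introduction

Log-concave sampling is a polynomial-time task in a strong sense [2, 3, 4]. Its cost is polynomial in the dimension and only polylogarithmic in the range of the potential and the inverse accuracy. The algorithms behind this statement all query the potential.

Many log-concave distributions of interest come without such an oracle. The maximum-entropy distribution with a given mean depends on unknown multipliers. In the *logit* (or quantal response) *equilibrium* [5] of a convex-concave game, each player's potential is an expectation over the other player's unknown distribution. Cai, Mitra, Wang and Wibisono [6] study the efficient computation of this equilibrium. They treat smooth, strongly convex-concave payoffs, at a cost polynomial in the condition number and in $1/\varepsilon$. To our knowledge, a guarantee like the one for log-concave sampling has remained open, even for constant $\varepsilon$.

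There are two obstacles. First, a Monte Carlo estimate of a potential to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ samples. Second, low temperature amplifies the error. For the payoff $xy$ on $[-1,1]^2$, the equilibrium is uniform at every temperature $\tau$, but the logit response to $N$ exact samples is tilted by about $1/(\tau\sqrt N)$.

We start from the idea of Hsieh, Liu and Cevher [1]: a game becomes bilinear over probability measures, and its entropic Mirror Descent iterates are Gibbs measures that can be handled through samples. Our contributions are as follows.

1. We prove that the example above is the only way in which low temperature can hurt. After one bilinear form is subtracted, a convex-concave payoff has size $\mathrm{poly}(d)$ where its equilibrium lives.
2. We take implicit Mirror Descent steps on that bilinear form and simulate the iterates without bias. This samples the equilibrium at a cost polynomial in $d$ and polylogarithmic in everything else.
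3. We obtain the same guarantee in the setting of [6], and for maximum-entropy distributions on convex bodies.
4. We prove that computing the multipliers of these distributions takes $\varepsilon^{-\Omega(1)}$ queries. We also prove that sampling takes $e^{\Omega(d)}$ queries if the two players share a convex cost.

**Related Work:** The paper [1] bounds the number of prox iterations needed to approach an unregularized mixed equilibrium. It does not consider logit equilibria or bound the cost of sampling. Langevin and particle methods for regularized games appear in [6, 7, 8]. The open problem [9] concerns one specific dynamics, and we do not address it. For mean-field minimization, see [10] for sampling at cost $\mathrm{poly}(1/\varepsilon)$ and [11] for bias correction. The maximum-entropy algorithms of [12, 13] compute the multipliers, and they reach high accuracy when given high-precision counting oracles.

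Several of our tools are borrowed:

- Rejection sampling with an unbiased estimate of the acceptance probability underlies Bernoulli factories [16, 17, 18] and the high-accuracy samplers of [19].
- Randomized exponential series appear in [20], and branching representations of nonlinear equations in [21].
- The implicit step is forward-backward splitting [22], and the cooling scheme follows [15].

Theorem 1 is close in spirit to self-concordance for convex-concave functions [23], although it assumes no derivatives.

**Notation:** We write $\langle\nu,h\rangle=\int h\,d\nu$ and $(H\nu)(x)=\int H(x,y)\,\nu(dy)$. The Euclidean norm is $|\cdot|$, and $\bar x=(1,x)$. A measure is *isotropic* if it has mean $0$ and covariance $I$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. To *$\varepsilon$-sample* $\mu$ is to output a point whose law is within total variation distance $\varepsilon$ of $\mu$, where $\varepsilon\le1/2$. *Cost* is the expected number of oracle calls and real arithmetic operations.

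## 2 Problem Formulation

Section 2.1 recalls the guarantee that we want to match. Section 2.2 writes the equilibrium as a fixed point over measures.

### 2.1 Preliminary: Sampling with a Known Potential

Let $K\subset\mathbb R^d$ be a convex body given by a membership oracle, with $B(0,1)\subseteq K\subseteq B(0,R)$.

**Log-concave sampling** [3, 4]. *Given a value oracle for a convex $g:K\to\mathbb R$ with $\max g-\min g\le W$, the measure proportional to $e^{-g}$ on $K$ can be $\zeta$-sampled at cost $\mathrm{poly}(d,\log(R(2+W)/\zeta))$.*

### 2.2 Logit Equilibria as Implicit Log-Concave Measures

Let $f$ be convex in $x\in X$ and concave in $y\in Y$. Its logit equilibrium at temperature $\tau$ solves
$$\mu_X(x)\propto e^{-\mathbb E_{y\sim\mu_Y}f(x,y)/\tau},\qquad \mu_Y(y)\propto e^{\mathbb E_{x\sim\mu_X}f(x,y)/\tau}.$$
Put $K=X\times Y$ and $H((x,y),(x',y'))=(f(x,y')-f(x',y))/\tau$. The two equations then say that $\mu=\mu_X\otimes\mu_Y$ satisfies $\mu\propto e^{-H\mu}$.

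We work in this symmetric form. From now on, $K$ is as in Section 2.1, $M\ge1$, and we have a value oracle for a continuous $H:K\times K\to[-M,M]$ such that
$$H(x,y)=-H(y,x),\qquad H(\cdot,y)\text{ is convex for every }y.$$
For each $\beta>0$ there is a unique probability measure (Appendix A.2) satisfying
$$\mu_\beta\propto e^{-h_\beta},\qquad h_\beta=\beta H\mu_\beta. \tag{1}$$
The potential $h_\beta$ is convex, but we cannot evaluate it. Our question is:

> *Can $\mu_1$ be $\varepsilon$-sampled at cost $\mathrm{poly}(d,\log(MR/\varepsilon))$?*

*Remark.* The choice $H(x,y)=V(x)-V(y)$ recovers ordinary log-concave sampling.

## 3 Semi-Implicit Mirror Descent over Measures

### 3.1 Preparation: The Payoff Is Almost Bilinear

Define the weight $a_\beta=h_\beta+2d+1$. It is at least $d+1$, and under $\mu_\beta$ it has mean $2d+1$ and exponential tails (Lemma 6).

**Theorem 1 (Structure at Equilibrium).** *Let $m$ be the mean of $\mu_\beta$.*

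1. *There is a skew-symmetric matrix $A^\circ$ such that, for all $x,y\in K$,*
$$\big|\beta H(x,y)-(x-m)^\top A^\circ(y-m)\big|\le Cd^{5/2}a_\beta(x)a_\beta(y).$$
2. *If $\beta'=(1+\Delta)\beta$ with $0\le\Delta\le1/(Cd)$, then $|h_{\beta'}-h_\beta|\le Cd^5\sqrt\Delta\,a_\beta$ on $K$.*

Appendix A contains the proof. The matrix $A^\circ$ may be arbitrarily large, but the constants do not involve $\beta$, $M$ or $R$.

### 3.2 The Iteration and the Main Guarantee

Set $n=\lceil C_0d\log(2dMR/\varepsilon)\rceil$ for a large constant $C_0$. The parameters $1/\eta$, $1/\delta$, $1/\Delta$, $T$ and $N$ below are fixed powers of $n$, chosen in Appendices B and C.

Call a continuous convex function $g$ a **guide** for $\beta$ if:

- $\max g-\min g\le e^{n/d}$; and
- for some constant $c$, we have $|g-h_\beta-c|\le\delta a_\beta$ outside a set of volume at most $e^{-2n}\operatorname{vol}K$.

A guide is only polynomially accurate. Suppose that we have one, and let $\rho\propto e^{-g}$.

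An entropic Mirror Descent step for (1) replaces the potential $h$ of the current measure $\nu$ by $(1-\eta)h+\eta\beta H\nu$. A large bilinear part forces a tiny step size in this update. That part changes only the slope of the potential, so we treat the slope separately.

Draw *reference points* $x_1,\dots,x_N\sim\rho$, and use affine coordinates in which their empirical measure is isotropic. For each $y$, a least-squares affine fit on these points gives
$$\beta H(x,y)-g(x)=c_0(y)+\langle P(y),x\rangle+G(x,y), \tag{2}$$
where $\sum_j\bar x_jG(x_j,y)=0$. Define
$$A=\frac1{N^2}\sum_{i,j}\beta H(x_i,x_j)\,x_ix_j^\top,\qquad J=(I+\eta A)^{-1}.$$
Since $A$ is skew-symmetric, $\|J\|\le1$. Also $\eta JA=I-J$.

A *state* $s=(c,\theta,w)$ consists of a number, a vector and a function. It represents the correction $u_s=c+\langle\theta,\cdot\rangle+w$ and the measure $\nu_s=e^{-u_s}\rho$.

> **Algorithm 1: Semi-Implicit Entropic Mirror Descent (conceptual).** Start from $s_0=0$, and let $s_{t+1}=\Phi(s_t)$, where
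> $$\Phi(s)=\Big(c+\eta(\nu_s(K)-1),\ \ \theta+\eta J\big(\textstyle\int P\,d\nu_s-\theta\big),\ \ w+\eta(G\nu_s-w)\Big).$$

The first coordinate tracks the normalization. With $J=I$, the other two would be the Mirror Descent update. The matrix $J$ makes the step on the bilinear part implicit, to first order. Section 4 implements the iteration and gives our main result.

**Theorem 2 (Polynomial-Time Sampling).** *The equilibrium $\mu_1$ can be $\varepsilon$-sampled at cost $\mathrm{poly}(d,\log(MR/\varepsilon))$.*

The proof occupies Appendices B and C.

## 4 From Measures to Samples

Write the iteration as
$$\Phi(s)=Ds-b_0+\int k(y)e^{-u_s(y)}\rho(dy),$$
where
$$Ds=(c,(I-\eta J)\theta,(1-\eta)w),\quad b_0=(\eta,0,0),\quad k(y)=\eta\,(1,JP(y),G(\cdot,y)).$$

**Step 1: Unbiased Iterates**

We construct random states $S_t$ with $\mathbb ES_t=s_t$, starting from $S_0=0$. Substituting $S_t$ into the exponential would create bias, so we estimate its nonlinear part from independent copies.

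Draw an integer $\ell\ge2$ with probability $2^{1-\ell}$. Generate fresh independent copies $S_t^{(1)},\dots,S_t^{(\ell)}$ of $S_t$, and put
$$\psi_t(y)=\frac{(-1)^\ell2^{\ell-1}}{\ell!}\prod_{i=1}^\ell u_{S_t^{(i)}}(y).$$
Its expectation is $e^{-u}-1+u$, evaluated at $u=u_{s_t}(y)$. With fresh $Y_0,\dots,Y_N\sim\rho$ and $\chi\sim\mathrm{Bernoulli}(1/(6T))$, set
$$S_{t+1}=DS_t-b_0+\frac1N\sum_{j=1}^Nk(Y_j)\big(1-u_{S_t}(Y_j)\big)+6T\chi\,k(Y_0)\psi_t(Y_0). \tag{3}$$

The copies are generated only when $\chi=1$. Since $\mathbb E\ell=3$, a run of at most $T$ steps launches at most $1/2$ further runs on average. The whole recursion therefore contains at most two runs in expectation. The function part of each state is a combination of at most $T(N+1)$ functions $G(\cdot,Y)$, so each run has polynomial cost.

**Step 2: Rejection Sampling**

Draw $X\sim\rho$ and compute $\Psi=1-u_{S_T}(X)+\psi_T(X)$ with fresh randomness. Accept $X$ with probability $\Psi/2$, truncated to $[0,1]$. Repeat up to $n$ times, and return the last proposal if none is accepted.

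**Step 3: Producing the Next Guide**

Let $\hat\theta$ be the average of the vector parts of $N$ independent copies of $S_T$. Draw $Z_1,\dots,Z_N$ by Step 2, and set
$$g^+=g+\langle\hat\theta,\cdot\rangle+\frac1N\sum_jG(\cdot,Z_j).$$
By (2), $g^+$ equals $\frac1N\sum_j\beta H(\cdot,Z_j)$ plus an affine function, so it is convex. We store it in this form, so that evaluating it never requires an older guide.

> **Algorithm 2: Equilibrium Sampler.** Start with $\beta=\delta/M$ and $g=0$. At each stage, draw new reference points. If $\beta=1$, return the output of Step 2. Otherwise replace $g$ by $g^+$ and $\beta$ by $\min\{1,(1+\Delta)\beta\}$, and repeat.

## 5 Consequences and Limits

The results of this section are proved in Appendix D.

### 5.1 Two Sampling Problems

The first consequence covers the setting of [6].

**Corollary 3.** *Let $f\in C^4(\mathbb R^d\times\mathbb R^d)$ be $\alpha$-strongly convex-concave, with $\|\nabla^2f\|\le\kappa\alpha$. Put $\gamma=1+|\nabla f(0,0)|/\sqrt{\alpha\tau}$. Its logit equilibrium at temperature $\tau$ can be $\varepsilon$-sampled at cost $\mathrm{poly}(d,\log(\kappa\gamma/\varepsilon))$.*

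Next, let $V:K\to[-M,M]$ be continuous and convex, and let $\pi_\theta\propto e^{-V-\langle\theta,\cdot\rangle}$ on $K$. Among distributions with mean $0$, the closest to $\pi_0$ in relative entropy is $\pi_{\theta^*}$ for a unique $\theta^*$. For $V=0$ this is the maximum-entropy distribution, which defines the entropic barrier [14].

**Corollary 4.** *Given a value oracle for $V$, the measure $\pi_{\theta^*}$ can be $\varepsilon$-sampled at cost $\mathrm{poly}(d,\log(MR/\varepsilon))$.*

After translation and scaling, this covers any interior target mean. The cost is polylogarithmic in the inverse distance of that mean to the boundary.

### 5.2 Two Lower Bounds

**Theorem 5.**

1. *Fix $d\ge2$, $V=0$ and $R=2$. Estimating $\theta^*$ to accuracy $\varepsilon$ with probability $2/3$ takes $\Omega_d(\varepsilon^{-(d-1)/(d+1)})$ membership queries.*
2. *Let two players on unit balls of $\mathbb R^d$ share a jointly convex cost $0\le V\le e^{Cd}$. An equilibrium is a solution of $\mu_X\propto e^{-\mathbb E_{y\sim\mu_Y}V(\cdot,y)}$ and $\mu_Y\propto e^{-\mathbb E_{x\sim\mu_X}V(x,\cdot)}$. Any algorithm that $0.01$-samples some equilibrium for every such $V$ needs $e^{\Omega(d)}$ value or gradient queries.*

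Part 1 shows that Corollary 4 cannot be obtained by fitting the multipliers first. The equations in Part 2 are those of two-block mean-field variational inference (see [24]). Thus the mean-field approximation of a log-concave measure can be exponentially harder to sample than the measure itself.

## 6 Conclusions

Polynomial-time log-concave sampling extends to measures defined implicitly by convex-concave zero-sum games, and it fails for the corresponding cooperative games. The degree of our polynomial is large, and we make no claim of practical efficiency. Reducing it, and allowing the two players different temperatures, remain open.

## A The Geometry of Logit Equilibria

### A.1 Properties of Log-Concave Measures

The following facts are standard. We include proofs to fix the constants.

**Lemma 6.** *Let $\mu\propto e^{-h}$ on $K$, with $h$ continuous and convex and $\langle\mu,h\rangle=0$. Put $a=h+2d+1$. Use coordinates in which $\mu$ is isotropic, and let $Z\sim\mu$.*

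1. *We have $\min h\ge-d$ and $\mathbb Ee^{a(Z)/2}\le e^{3d}$. In particular, $|h|\le a$.*
2. *For $x\in K$ and $t=1/a(x)$, the law of $(1-t)Z+tx$ is at most $e^2\mu$. Moreover, $|x|\le e\,a(x)$.*
3. *For a unit vector $v$, the density of $\langle v,Z\rangle$ is at most $1$. Every $y$ with $|y|\le1/4$ is the mean of a probability measure $\nu\le2\mu$.*
4. *If $\max h-\min h\le W$ with $W\ge1$, the density of $\mu$ is at most $eW^d/\operatorname{vol}K$.*

*Proof.* Let $x_0$ minimize $h$, and put $h_0=h-h(x_0)$.

1. Convexity gives $h_0(x_0+t(x-x_0))\le th_0(x)$ for $0<t<1$. A change of variables yields $\mathbb Ee^{(1-t)h_0(Z)}\le t^{-d}$. Jensen's inequality and $t\uparrow1$ give $\mathbb Eh_0(Z)\le d$. For the exponential moment, take $t=1/2$ and use $h\le h_0$.

2. We have $h((1-t)z+tx)\le h(z)+th_0(x)\le h(z)+1$. Also $(1-t)^{-d}\le e$, because $t\le1/(d+1)$. This proves the domination. The dominated law has mean $tx$ and second moment at most $e^2$ in each direction, so $|tx|\le e$.

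3. Marginals of $\mu$ are log-concave, and an isotropic log-concave density on $\mathbb R$ is at most $1$ [4, Lemma 5.5]. The means of probability measures $\nu\le2\mu$ form a compact convex set. Let $q$ be the median of $\langle v,Z\rangle$. Restricting $2\mu$ to $\{\langle v,z\rangle\ge q\}$ gives a mean whose $v$-component is $\mathbb E|\langle v,Z\rangle-q|\ge1/4$. The set therefore contains the ball of radius $1/4$.

4. We have $h_0\le1$ on $x_0+(K-x_0)/W$, so $\int_Ke^{-h_0}\ge e^{-1}W^{-d}\operatorname{vol}K$. ∎

### A.2 Existence and Uniqueness

The map sending $\nu$ to the probability measure proportional to $e^{-\beta H\nu}$ is weakly continuous. It has a fixed point by the Schauder–Tychonoff theorem.

For any $\mu\propto e^{-h}$ and $\mu'\propto e^{-h'}$ on $K$,
$$\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)=\langle\mu-\mu',h'-h\rangle. \tag{4}$$
Antisymmetry gives $\langle\nu,H\nu\rangle=0$ for every signed measure $\nu$. In particular $\langle\mu_\beta,h_\beta\rangle=0$, so Lemma 6 applies to $h_\beta$. For equilibria $\mu,\mu'$ at $\beta$ and $(1+\Delta)\beta$, identity (4) becomes
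$$\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)=-\Delta\langle\mu',h\rangle\le d\Delta. \tag{5}$$
Taking $\Delta=0$ proves uniqueness.

### A.3 Proof of Theorem 1

Absorb $\beta$ into $H$, drop the subscripts, and make $\mu$ isotropic. Let $\mathcal B=\{|x|\le1/4\}\subseteq K$.

**Part 1.** Let $p(x)$ be a supergradient at $0$ of the concave function $H(x,\cdot)$. Define
$$\varphi_x(y)=H(x,0)+\langle p(x),y\rangle-H(x,y),\qquad \Xi(x)=\langle\mu,\varphi_x\rangle=H(x,0)-h(x).$$
The function $\varphi_x$ is convex and nonnegative. Lemma 6.3 and Jensen's inequality give
$$0\le\varphi_x(y)\le2\Xi(x)\qquad(y\in\mathcal B). \tag{6}$$

*Bounding $\Xi$ on $\mathcal B$.* The convex function $H(\cdot,0)+d$ is at least $h+d\ge0$. Its mean is $d-h(0)\le2d$, so it is at most $4d$ on $\mathcal B$. Thus
$$-d\le H(x,0)\le3d,\qquad \Xi(x)\le4d\qquad(x\in\mathcal B). \tag{7}$$

*Bounding $\Xi$ on $K$.* Let $t=1/a(0)$. Jensen's inequality gives $h(0)\le0$, so $t\ge1/(2d+1)$. The law $\nu$ of $(1-t)Z$ is centered and at most $8\mu$. Hence $\nu'=(8\mu-\nu)/7$ is a centered probability measure with $\nu'\le2\mu$.

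By (7), $H\nu'(x)=H(x,0)-\langle\nu',\varphi_x\rangle$ lies in $[-9d,3d]$ on $\mathcal B$. Since $H\nu'$ is convex, it follows that $H\nu'(x)\ge-Cd(1+|x|)$ on all of $K$. Concavity of $H(x,\cdot)$ and Lemma 6.2 now give
$$h(x)+t\,\Xi(x)\le H\nu(x)=8h(x)-7H\nu'(x)\le Cd\,a(x).$$
Therefore $\Xi(x)$ and $|H(x,0)|$ are at most $Cd^2a(x)$. By (6),
$$H(x,y)=\langle p(x),y\rangle+O(d^2a(x))\qquad(x\in K,\ y\in\mathcal B). \tag{8}$$
By (7), the error in (8) is $O(d)$ when $x\in\mathcal B$ as well.

*The map $p$ is almost linear.* Let $v_i=e_i/4$, and define the skew-symmetric matrix $A^\circ_{ij}=16H(v_i,v_j)$. On $\mathcal B\times\mathcal B$, (8) shows that $H$ is odd in its second argument up to $O(d)$. By antisymmetry, the same holds in the first argument. Hence $p_j(\pm v_i)=\pm A^\circ_{ij}/4+O(d)$.

For any $x\in K$, the inequality $\varphi_{\pm v_i}(x)\ge0$ gives
$$H(x,\pm v_i)=-H(\pm v_i,x)\ge\mp\tfrac14(A^\circ x)_i-O(d+d^{3/2}|x|).$$
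Compare this with (8) for both signs. We obtain $p_i(x)=-(A^\circ x)_i+O(d^2a(x))$.

*Conclusion.* For all $x,y\in K$,
$$H(x,y)\le H(x,0)+\langle p(x),y\rangle\le x^\top A^\circ y+Cd^{5/2}a(x)a(y).$$
Exchanging $x$ and $y$ gives the matching lower bound.

**Part 2.** Write $\mu'=\mu_{\beta'}$ and $h'=h_{\beta'}$, and assume $\Delta>0$. Let $\phi=a\cdot\operatorname{sign}(d\mu'/d\mu-1)$. Lemma 6.1 implies $\mathbb E_\mu e^{a/(6d)}\le e$. The Gibbs variational principle and (5) therefore give, for $0<\lambda\le1/(Cd)$,
$$\lambda\int a\,d|\mu'-\mu|\le d\Delta+\log\mathbb E_\mu e^{\lambda(\phi-\mathbb E_\mu\phi)}\le d\Delta+C\lambda^2d^2.$$
Taking $\lambda$ of order $\sqrt{\Delta/d}$ yields $\int a\,d|\mu'-\mu|\le Cd^{3/2}\sqrt\Delta$.

Now $h'=(1+\Delta)(h+H(\mu'-\mu))$. By Part 1, there is a vector $v$ with
$$|h'(x)-h(x)-\langle v,x\rangle|\le Cd^4\sqrt\Delta\,a(x). \tag{9}$$
By (5) and the inequalities of Pinsker and Markov, there is a set of $\mu$-measure at least $1/2$ on which both $|\log(d\mu'/d\mu)|\le C\sqrt{d\Delta}$ and $a\le Cd$. On this set, (9) confines $\langle v,x\rangle$ to an interval of length $Cd^5\sqrt\Delta$. The density bound in Lemma 6.3 forces $|v|\le Cd^5\sqrt\Delta$. Combining this with (9) and $|x|\le e\,a(x)$ finishes the proof. ∎

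## B Proof of Stability for the Semi-Implicit Iteration

Parameters are chosen in this order: $\eta$; then $\Lambda$ and $T$; then $\delta$; then $N$ and $\Delta$; and finally $C_0$.

In Appendices B and C, "poly" denotes a fixed power of $n$ whose exponent does not depend on the choices of $\delta,N,\Delta,C_0$. A quantity is *negligible* if it is at most $n^{O(1)}e^{-\Omega(n)}$, with constants independent of $C_0$. Taking $C_0$ large lets us assume that $n$ is large, $3d\le n$, and $e^{-n}\le\delta$.

Fix $\beta\le1$ and a guide $g$. Absorb $\beta$ into $H$ and drop the subscripts. Adding a constant to $g$ changes none of $\rho,P,G,A$, so we take the constant in the definition of a guide to be zero.

### B.1 Removing a Negligible Set

Let $\mathcal Z$ be the exceptional set of the guide, and put $\Gamma=\{x\in K\setminus\mathcal Z:a(x)\le8n\}$.

By Lemma 6.4, both $\mu(\mathcal Z)$ and $\rho(\mathcal Z)$ are at most $e^{1-n}$. By Lemma 6.1, $\int_{a>8n}e^{a/4}d\mu\le e^{-n}$. Moreover, $|g-h|\le8n\delta\le1$ on $\Gamma$, and $e^{-g}\le e^{-h+a/4}$ outside $\mathcal Z$. These facts give
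$$\rho(\Gamma^c)+\int_{\Gamma^c}a^2d\mu\le\mathrm{poly}\cdot e^{-n}. \tag{10}$$

A stage draws polynomially many points from $\rho$ in expectation. We implement each draw by Section 2.1, with $\zeta=e^{-n}$ and $W=e^{n/d}$. Up to negligible probability, all these draws can be coupled with exact draws from $\rho$ conditioned on $\Gamma$. **From now on, $\rho$ denotes this conditioned measure**, including in the definition of $\Phi$. Then
$$\mu|_\Gamma=e^{-u^*}\rho,\qquad u^*=h-g+\text{const},\qquad \sup_\Gamma|u^*|\le20n\delta. \tag{11}$$

We use the Marcinkiewicz–Zygmund inequality in the following form. For i.i.d. Hilbert-space-valued $\xi_j$ and $q\ge2$,
$$\Big\|\frac1N\sum_j\xi_j-\mathbb E\xi_1\Big\|_{L^q}\le C\sqrt{q/N}\,\|\xi_1\|_{L^q}. \tag{12}$$
By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-q}$.

### B.2 The Linearized Iteration Contracts

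For states, define
$$\|s\|_\infty=\max\{|(c,\theta)|,\ \sup_\Gamma|w|\},\qquad \|s\|_2^2=c^2+|\theta|^2+\|w\|_{L^2(\rho)}^2.$$
Split $\Phi(s)=b+\mathcal Ls+Q(s)$, where
$$b=\Phi(0),\qquad \mathcal Ls=Ds-\int k\,u_s\,d\rho,\qquad Q(s)=\int k\,(e^{-u_s}-1+u_s)\,d\rho.$$
Let $s^*=(c^*,\theta^*,w^*)$, with $c^*=\frac1N\sum_ju^*(x_j)$, $\theta^*=\int P\,d\mu$ and $w^*=G\mu$. Integrating (2) against $\mu$ shows that $u_{s^*}=u^*$.

**Lemma 7.** *There are $1/\eta\le\Lambda=\mathrm{poly}$ such that the following hold, except with negligible probability over the reference points.*

1. *On $\Gamma$, we have $1+|\bar y|\le\Lambda$ and $\|k(y)\|_\infty\le\Lambda$. On all of $K$, we have $|x|\le6a(x)$ and $|G(x,y)+g(x)|\le\Lambda a(x)a(y)$.*
2. *We have $\|s^*\|_\infty\le\Lambda\delta$, $\|b\|_\infty\le\Lambda\delta$ and $\|\Phi(s^*)-s^*\|_\infty\le\Lambda e^{-n}$.*
3. *There is a norm with $\|s\|_2\le\|s\|_*\le\Lambda\|s\|_2$ and $\|\mathcal Ls\|_*\le(1-1/\Lambda)\|s\|_*$.*

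*Proof.* Let $z$ denote coordinates in which $\mu$ is isotropic, and let $E^\circ$ be the remainder in Theorem 1.1. On $\Gamma$, the quantities $|z|$, $|g|$ and $|E^\circ|$ are at most poly. By (10) and (11), $\int\bar z\bar z^\top d\rho$ is within $\mathrm{poly}\cdot\delta$ of $I$.

Apply (12) with $q=n$ to $\bar z\bar z^\top$, and to the $L^2(\rho;\mathbb R^{d+1})$-valued variable $\bar z\,(E^\circ(z,\cdot)-g(z))$. For large $N$, both averages over the reference points are within $\delta$ of their expectations, except with probability $2e^{-n}$. Assume that this holds.

Up to an orthogonal map, the algorithm's coordinates then differ from $z$ by an affine map within $\mathrm{poly}\cdot\delta$ of the identity. In the algorithm's coordinates, $|x|\le6a(x)$ and
$$|m|+\Big\|\int\bar x\bar x^\top d\rho-I\Big\|+\Big\|\int\bar x\,G(x,\cdot)\,\rho(dx)\Big\|_{L^2(\rho)}\le\mathrm{poly}\cdot\delta. \tag{13}$$
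For the last term, recall that $\sum_j\bar x_jG(x_j,y)=0$. Also, for $y\in\Gamma$, the function $G(\cdot,y)$ is $E^\circ(\cdot,y)-g$ minus an affine function with coefficients at most poly. The two concentration bounds therefore apply.

**Item 1.** Isotropy of the reference points gives
$$A-A^\circ=N^{-2}\sum_{i,j}E^\circ(x_i,x_j)x_ix_j^\top,$$
which has norm at most poly. Hence the antisymmetric kernel $E(x,y)=H(x,y)-(x-m)^\top A(y-m)$ satisfies $|E(x,y)|\le\mathrm{poly}\cdot a(x)a(y)$ on $K\times K$.

Let $c_1(y)+\langle P_1(y),\cdot\rangle$ be the affine fit of $E(\cdot,y)-g$. Then $|c_1(y)|+|P_1(y)|\le\mathrm{poly}\cdot a(y)$, and
$$G(x,y)=E(x,y)-g(x)-c_1(y)-\langle P_1(y),x\rangle, \tag{14}$$
$$\eta JP(y)=(I-J)(y-m)+\eta JP_1(y). \tag{15}$$
The large matrix $A$ has disappeared from (15). Item 1 follows. So does the bound $\|k(y)\|_\infty\le\mathrm{poly}\cdot a(y)$ for every $y\in K$.

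**Item 2.** The pair $(c^*,\theta^*)$ is the affine fit of $u^*$, and $w^*$ is its residual. Thus (11) bounds $\|s^*\|_\infty$. Next, $\Phi(s^*)-s^*=-\int_{\Gamma^c}k\,d\mu$, which is bounded using (10). The bound on $b$ then follows from
$$b=\Phi(s^*)-Ds^*+\int k\,(1-e^{-u^*})\,d\rho.$$

**Item 3.** The kernel $F(x,y)=E(x,y)-g(x)+g(y)$ is antisymmetric and is bounded on $\Gamma\times\Gamma$ by some $B=\mathrm{poly}$. Choose $\eta\le1/(2B^2)$. The integral operator $F$ is skew-adjoint on $L^2(\rho)$, so
$$\|(1-\eta)v-\eta Fv\|^2\le\big((1-\eta)^2+\eta^2B^2\big)\|v\|^2\le(1-\eta/2)^2\|v\|^2. \tag{16}$$

Put $\omega(s)=(\omega_0,\omega_1)=\int\bar y\,w(y)\,\rho(dy)$. Expanding the square and using (13) gives, for every state,
$$\big|\,\|u_s\|_{L^2(\rho)}-\|s\|_2\big|\le2|\omega(s)|+\mathrm{poly}\cdot\delta\|s\|_2. \tag{17}$$

Fix $s$, and write $\approx$ for equality up to $\mathrm{poly}\cdot\delta\|s\|_2$. Let $v=\langle\theta,\cdot\rangle+w$, and define
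$$\tilde\theta=(1-\eta)\theta-\eta\int P_1v\,d\rho,\qquad \tilde w=(1-\eta)w-\eta\int G(\cdot,y)v(y)\,\rho(dy).$$
Write $\mathcal Ls=(c',\theta',w')$. The contribution of $c$ to $(\theta',w')$ is $-c$ times the corresponding part of $b$, which is $\approx0$. By (13), $\int(y-m)v\,d\rho\approx\theta+\omega_1$. Using (15), we obtain
$$c'\approx(1-\eta)c-\eta\omega_0,\qquad \theta'\approx J\tilde\theta-(I-J)\omega_1,\qquad w'\approx\tilde w.$$
The last term of (13) also gives $\omega(\mathcal Ls)\approx(1-\eta)\omega(s)$.

By (14), $(1-\eta)v-\eta Fv=\tilde c+\langle\tilde\theta,\cdot\rangle+\tilde w$ for some $|\tilde c|\le\mathrm{poly}\cdot\|s\|_2$. Apply (17) to $(\tilde c,\tilde\theta,\tilde w)$ and to $(0,\theta,w)$, and use (16):
$$\|(0,\tilde\theta,\tilde w)\|_2\le(1-\eta/2)\|(0,\theta,w)\|_2+4|\omega(s)|+\mathrm{poly}\cdot\delta\|s\|_2.$$
Since $\|J\|\le1$, it follows that
$$\|\mathcal Ls\|_2\le(1-\eta/2)\|s\|_2+7|\omega(s)|+\mathrm{poly}\cdot\delta\|s\|_2.$$
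Define $\|s\|_*=\|s\|_2+(14/\eta)|\omega(s)|$. For small enough $\delta$,
$$\|\mathcal Ls\|_*\le(1-\eta/2+\mathrm{poly}\cdot\delta)\|s\|_*\le(1-\eta/4)\|s\|_*.$$
Taking $\Lambda$ to be a large enough power of $n$ proves all three items. ∎

## C Proof of the Sampling Guarantee

Fix reference points for which Lemma 7 holds, with $\Lambda\ge n$. Choose
$$T=\Lambda^3,\qquad r=\Lambda^{-13},\qquad \delta\le\Lambda^{-21},\qquad N\ge\Lambda^{43}.$$

### C.1 The Random Iterates

For a random state $S=(c,\theta,w)$, define
$$[S]=\max\Big\{\|(c,\theta)\|_{L^n},\ \sup_{x\in\Gamma}\|w(x)\|_{L^n}\Big\},$$
where $L^n$ refers to the randomness of $S$. Then $\|u_S(y)\|_{L^n}\le\Lambda[S]$ for $y\in\Gamma$. By Minkowski's integral inequality, the $L^n$ norm of $\|S\|_2$ is at most $2[S]$.

**Lemma 8.** *For $t\le T$, we have $[S_t]\le r$ and $\mathbb ES_t=s_t$. Moreover, $\|s_T-s^*\|_2$ is negligible.*

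*Proof.* Put $\lambda=1-1/\Lambda\ge1-\eta$. Lemma 7.3 gives $\|\mathcal L^tS\|_2\le\Lambda\lambda^t\|S\|_2$. The function part of $\mathcal L^tS$ at $x$ equals
$$(1-\eta)^tw(x)-\sum_{j<t}(1-\eta)^{t-1-j}\int\eta\,G(x,y)\,u_{\mathcal L^jS}(y)\,\rho(dy).$$
Each integral is at most $\Lambda^3\lambda^j\|S\|_2$ in absolute value. Hence, for every random state,
$$[\mathcal L^tS]\le(2\Lambda\lambda^t+2\Lambda^3t\lambda^{t-1})[S]. \tag{18}$$
The coefficients in (18) sum over $t\ge0$ to at most $\Lambda^6$.

Write (3) as $S_{t+1}=\mathcal LS_t+\xi_t$, and suppose that $[S_t]\le r$. The increment $\xi_t$ has three parts:

- The constant $b$ has norm at most $\Lambda\delta$.
- The centered minibatch error has norm at most $C\Lambda\sqrt{n/N}$, by (12) applied conditionally on $S_t$.
- The last term of (3) has norm at most $6T\Lambda^3r^2$. Indeed, conditionally on $\ell$ and $Y_0$, independence of the copies gives $\|\psi_t(Y_0)\|_{L^n}\le2^{\ell-1}(\Lambda r)^\ell/\ell!\le(\Lambda r)^2$.

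Each bound is at most $C\Lambda^{-20}$, so $[\xi_t]\le\Lambda^{-6}r$. Since $S_{t+1}=\sum_{j\le t}\mathcal L^{t-j}\xi_j$, induction and (18) give $[S_{t+1}]\le r$.

Taking expectations in (3), with independence of the copies, gives $\mathbb ES_{t+1}=\Phi(\mathbb ES_t)$. Thus $\mathbb ES_t=s_t$, and in particular $\|s_t\|_\infty\le r$.

If $\|s\|_\infty\le r$, then $|u_s|$ and $|u^*|$ are at most $\Lambda r$ on $\Gamma$. The function $e^{-u}-1+u$ is $2\Lambda r$-Lipschitz on that range, so $\|Q(s)-Q(s^*)\|_2\le4\Lambda^3r\|s-s^*\|_2$. By Lemma 7,
$$\|s_{t+1}-s^*\|_*\le(\lambda+4\Lambda^4r)\|s_t-s^*\|_*+2\Lambda^2e^{-n}.$$
The factor is at most $1-1/(2\Lambda)$, and $T\ge2\Lambda n$. This proves the last claim. ∎

### C.2 Step 2 Samples the Equilibrium

Condition on $X=x\in\Gamma$. By Lemma 8 and its proof, $\mathbb E\Psi=e^{-u_{s_T}(x)}$ and $\|\Psi-1\|_{L^n}\le2\Lambda r\le1/e$. Truncating $\Psi$ to $[0,2]$ changes its mean by at most $\mathbb E|\Psi-1|^n\le e^{-n}$. Also,
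$$\|e^{-u_{s_T}}-e^{-u^*}\|_{L^1(\rho)}\le2\Lambda\|s_T-s^*\|_2.$$
By (10) and (11), the subprobability law of an accepted proposal is therefore within negligible distance of $\mu/2$. A trial succeeds with probability at least $1/3$. The output of Step 2 is thus within negligible total variation distance of $\mu$.

### C.3 Step 3 Produces a Guide

By C.2, we may treat the $Z_j$ as independent exact samples from $\mu$. On all of $K$, up to an additive constant,
$$g^+(x)-h(x)=\langle\hat\theta-\theta^*,x\rangle+\frac1N\sum_j\big(G(x,Z_j)-G\mu(x)\big). \tag{19}$$
Take $N\ge\mathrm{poly}/\delta^2$. Lemma 8 and (12) give $|\hat\theta-\theta^*|\le\delta/48$ except with negligible probability. The first term of (19) is then at most $\delta a(x)/8$ in absolute value.

Lemma 6.1 gives $\|a\|_{L^{3n}(\mu)}\le Cn$. For a fixed $x$, apply (12) with $q=3n$ to $G(x,Z_j)+g(x)$, using Lemma 7.1. The second term of (19) exceeds $\delta a(x)/8$ in absolute value with probability at most $e^{-3n}$. By Fubini's theorem and Markov's inequality, the set of such $x$ has volume at most $e^{-2n}\operatorname{vol}K$, except with probability $e^{-n}$.

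Except with negligible probability, all $Z_j$ lie in $\Gamma$. The right side of (19) is then at most $\mathrm{poly}\cdot a(x)$ in absolute value everywhere. Since $|h|\le M$, our choice of $n$ gives
$$\max g^+-\min g^+\le\mathrm{poly}\cdot M\le e^{n/d}.$$

Finally, choose $\Delta$ so that Theorem 1.2 gives $|h_{\beta'}-h|\le\delta a/4$ for $\beta\le\beta'\le(1+\Delta)\beta$. Then $a\le2a_{\beta'}$. Outside the exceptional set, $g^+$ is within $\delta a/2\le\delta a_{\beta'}$ of $h_{\beta'}$, up to a constant. Hence $g^+$ is a guide for $\beta'$.

### C.4 Proof of Theorem 2

At $\beta=\delta/M$ we have $|h_\beta|\le\delta$, so $g=0$ is a guide. There are $O(\Delta^{-1}\log(M/\delta))=n^{O(1)}$ stages. By C.3, each intermediate stage passes on a guide except with negligible probability. By C.2, the final output has negligible error. The total error is $n^{O(1)}e^{-\Omega(n)}$, which is at most $\varepsilon$ for large $C_0$.

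Each call to the log-concave sampler is run with a fixed polynomial budget. The law of the recursion tree in Step 1 does not depend on the sampled points. If the reference points are ever affinely degenerate, we stop and return any point of $K$. The expected cost is therefore $n^{O(1)}$, including on the failure events. ∎

## D Proofs for Section 5

### D.1 Proof of Corollary 3

The equilibrium $\mu$ exists and is unique under these assumptions [6, Lemma 2]. Rescale so that $\alpha=\tau=1$. Then $\mu$ is $1$-strongly log-concave, and $|H(z,z')|\le C\kappa\gamma(1+|z|^2+|z'|^2)$.

Since $\mu$ is a product measure, integration by parts and strong monotonicity give
$$2d=\mathbb E\langle Z,(\nabla_xf,-\nabla_yf)(Z)\rangle\ge\mathbb E|Z|^2-\gamma\,\mathbb E|Z|.$$
Hence $\mathbb E|Z|\le\gamma+\sqrt{2d}$.

Let $K=B(0,R)$, let $\tilde\mu$ be $\mu$ conditioned on $K$, and let $\mu_K$ solve (1) on $K$ with $\beta=1$. By (4) and antisymmetry, the symmetrized relative entropy of $\tilde\mu$ and $\mu_K$ equals
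$$\langle\tilde\mu-\mu_K,H(\tilde\mu-\mu)\rangle\le C\kappa\gamma\int_{|z|>R}|z|^2d\mu.$$
Take $R=C(\gamma+\sqrt d+\sqrt{\log(\kappa/\varepsilon)})$. Gaussian concentration makes both this quantity and $\mu(K^c)$ at most $\varepsilon^2/16$. Pinsker's inequality and Theorem 2, applied on $K$ with accuracy $\varepsilon/2$, complete the proof. ∎

### D.2 Proof of Corollary 4

Take $f(x,y)=V(x)+L\langle x,y\rangle$ on $K\times[-1,1]^d$, with $\tau=1$ and $L=4(2M+d)\sqrt d/\varepsilon^2$. The first marginal of the equilibrium is some $\pi_\theta$, with mean $m$. The equilibrium equations give
$$\theta_i=L\,\sigma(Lm_i),\qquad \sigma(t)=\coth t-1/t,\quad \sigma(0)=0.$$
The function $\sigma$ is odd and increasing, so $\langle\theta,m\rangle\ge0$. By Lemma 6.1,
$$-M\le\mathbb E_{\pi_\theta}[V+\langle\theta,\cdot\rangle]\le\min_K(V+\langle\theta,\cdot\rangle)+d\le M-|\theta|+d.$$
Thus $|\theta|\le2M+d$. The same argument bounds $|\theta^*|$. Since $\sigma(1)>1/4$, we get $|m_i|\le1/L$.

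By (4), the symmetrized relative entropy of $\pi_\theta$ and $\pi_{\theta^*}$ is $\langle\theta^*-\theta,m\rangle\le\varepsilon^2/2$. Their total variation distance is therefore at most $\varepsilon/2$. Theorem 2 applies, and $L$ enters its cost only through $\log L$. ∎

### D.3 Proof of Theorem 5

**Part 1.** For $K=B(0,2)$ we have $\theta^*=0$. This ball has $\Omega_d(t^{-(d-1)/2})$ disjoint caps of small height $t$. Removing one moves the centroid by $\Omega_d(t^{(d+1)/2})$.

The mean of $\pi_\theta$ is $4$-Lipschitz in $\theta$, because its covariance is at most $4I$. For a suitable $t$ of order $\varepsilon^{2/(d+1)}$, each cut body therefore has $|\theta^*|>2\varepsilon$. A successful algorithm, run on the full ball, must query each cap with probability at least $1/3$. Summing over the caps gives the bound.

**Part 2.** Let $d$ be large. For an orthogonal matrix $U$ and a large constant $C_1$, put
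$$V_U(x,y)=e^{C_1d}\,(|x+Uy|-1.9)_+.$$
Since $V_U(0,y)=0$, Lemma 6.1 gives $\mathbb EV_U\le d$ at every equilibrium.

Suppose that an equilibrium is within total variation distance $0.05$ of uniform. Each marginal density is then at least half the uniform density, on a set of uniform measure at least $0.9$. Call these sets $S_X$ and $S_Y$.

Under the uniform product measure, consider the event that $|x|,|y|\ge0.99$ and the angle between $x$ and $Uy$ is at most $0.1$. It has probability at least $e^{-Cd}$, and it implies $|x+Uy|\ge1.97$. Conditionally on this event, each marginal is uniform on a shell of measure at least $0.9$. Thus $S_X\times S_Y$ has conditional probability at least $1/2$. At the equilibrium, this gives
$$\mathbb EV_U\ge\tfrac18\cdot0.07\,e^{(C_1-C)d}>d,$$
a contradiction. Every equilibrium of $V_U$ is therefore more than $0.05$ from uniform, whereas the equilibrium of $V=0$ is uniform.

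A query distinguishes $V_U$ from $0$ only if $\langle x,Uy\rangle>0.8$. For a fixed query and Haar-random $U$, this has probability at most $e^{-0.32d}$. Suppose that the algorithm makes $q$ queries in expectation on $V=0$. Then, for some $U$, its output laws on $0$ and $V_U$ differ by at most $qe^{-0.32d}$. Correctness on both forces $q\ge0.03\,e^{0.32d}$. ∎
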